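\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\begin{center}
{\bf\LARGE On the Identifiability of Some Nonlinear Time Series Models from Their Marginal Distributions}

\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether the distribution of a single observation determines the dynamics of a nonlinear time series model. We show that it does for threshold Poisson autoregressive models. Up to explicit reflections, it also does for first order smooth transition GARCH models and, outside one degenerate configuration, for first order Gaussian smooth transition autoregressive models with any number of regimes. For smooth transition autoregressions of arbitrary order, it identifies almost every parameter locally.
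\end{abstract}

\noindent{\bf Abbreviated title}: Identifiability from marginal distributions

\section{Introduction}

The parameters of a time series model are usually identified through the conditional distribution of an observation given its past. For nonlinear models, even this takes some work. \cite{MS2011} treated nonlinear autoregressions with nonlinear GARCH($1,1$) errors. \cite{NL2016} gave sufficient conditions for smooth transition GARCH (STGARCH), nonlinear Poisson autoregressive, and multiple regime smooth transition autoregressive (STAR) models. \cite{DRS2021} obtained necessary and sufficient conditions for a large class of observation-driven models, including threshold Poisson autoregressions, and \cite{Virolainen2024} considered structural smooth transition vector autoregressions. All these results use the joint distribution of consecutive observations.

Here we ask what remains identifiable in the three families of \cite{NL2016} when the order of the observations is lost. This is the situation when only a histogram is kept, or when many independent units in equilibrium are each observed once. Let $\Pi_\theta$ be the stationary distribution function of the scalar $X_t$, and let $\theta^\circ$ be the true parameter. The property in question is
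\begin{align}\label{ID}
\Pi_\theta=\Pi_{\theta^\circ}\quad\text{implies}\quad\theta=\theta^\circ.
\end{align}
It is much stronger than ordinary identifiability, and it already fails for the Gaussian AR($1$) model.

Recovering dynamics from a stationary distribution has been studied in other settings. \cite{HSS2010} proposed algorithms for learning nonlinear models from unordered data. \cite{BMY2024} start from the fact that an invariant measure does not in general determine a dynamical system, and they restore identifiability by adding lagged observations. The closest positive results that we know are those of \cite{Recke2026}, for linear vector autoregressions with non-Gaussian errors, and \cite{SD2026}, for diffusions. Both use the joint stationary distribution of a vector whose coordinates interact along a graph. To our knowledge, (\ref{ID}) has not been examined for the models considered here.

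We show that (\ref{ID}) holds for the threshold Poisson autoregression under the same assumption that \cite{NL2016} used for ordinary identifiability. In the first order STGARCH model with a known symmetric innovation distribution, only the sign of the asymmetry coefficient is lost. Our main results concern Gaussian STAR models. In order one, the marginal distribution determines the error variance, the number of regimes and all the coefficients whenever the two outer regimes have different slopes. For equal slopes we find the exceptions exactly, leaving aside one degenerate configuration. In every order, finitely many marginal cumulants identify almost every parameter locally.

Section~\ref{Sec2} explains through examples what can be expected. Section~\ref{Sec3} states the results, and the Appendix contains their proofs.

\section{Examples and motivation}\label{Sec2}

Throughout, a stationary solution is strictly stationary, and its innovation at time $t$ is independent of the past. We write $\varphi$ for the standard normal density.

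First, consider the autoregression
\begin{align}\label{AR}
X_t=m(X_{t-1})+\sigma\eps_t,\qquad \eps_t\ \text{iid}\ N(0,1).
\end{align}
If $m(x)=ax$, the marginal distribution reveals only $\sigma^2/(1-a^2)$. Nonlinearity alone does not remove the ambiguity. Let $\Pi$ be the stationary distribution function of (\ref{AR}). If a map $R$ preserves $\Pi$, then $\Pi$ is also stationary for the autoregression function $m\circ R$. There are infinitely many such maps, and one of them,
\begin{align}\label{R}
R(x)=\Pi^{-1}(1-\Pi(x)),
\end{align}
is monotone and real analytic. Thus (\ref{ID}) fails even among monotone analytic functions $m$ with $\sigma$ known. A positive result must use the particular form of the model.

For STAR models, we use the fact that the logistic function has complex poles, whereas convolution with a normal density produces an entire function. This separates $m$ from the noise and identifies $\sigma$. A factorization argument then shows that $m\circ R$, with $R$ as in (\ref{R}), is a STAR function only if $R$ is affine.

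Next, consider a recursion $V_t=\omega+h(X_{t-1})+\beta V_{t-1}$ for a conditional variance or intensity, where $h\ge0$ and $h(0)=0$. The distribution of $X_t$ is a scale or Poisson mixture, from which that of $V_t$ can be recovered (cf.\ \citealp{Teicher1961}). If $X_t$ can be arbitrarily close to zero whatever the value of $V_t$, the essential infimum $v_*$ of $V_t$ solves $v_*=\omega+\beta v_*$. Hence $W_t=V_t-v_*$ satisfies
\begin{align}\label{edge}
W_t\eqd\beta W_t+h(X_t),\qquad v_*=\omega/(1-\beta).
\end{align}
Small values of $W_t$ arise from runs of small observations, during which $W_t$ shrinks at the rate $\beta$. We therefore read $\beta$, and then $h$, from the lower end of the distribution.

Two restrictions cannot be avoided. The shape of the innovation distribution must be specified, since every marginal distribution belongs to an iid sequence. The delay must be specified as well, since $X_t=m(X_{t-d})+\sigma\eps_t$ has the same marginal distribution for all $d$.

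\section{Identifiability from the marginal distribution}\label{Sec3}

\subsection{Smooth transition GARCH models}

The first order STGARCH model of \cite{GR1998} is
\begin{align}\label{STGARCH}
X_t=\sigma_t\eta_t,\qquad
\sigma_t^2=\omega+\Big\{\alpha_1+\alpha_2\Big(\frac1{1+e^{\gamma X_{t-1}}}-\frac12\Big)\Big\}X_{t-1}^2+\beta\sigma_{t-1}^2,
\end{align}
where the $\eta_t$ are iid with a given distribution of mean $0$ and variance $1$. The parameter $\theta=(\gamma,\omega,\alpha_1,\alpha_2,\beta)$ satisfies $\gamma>0$, $\omega>0$, $|\alpha_2|<2\alpha_1$ and $0\le\beta<1$.

\begin{theorem}\label{T1}
Suppose that
\begin{itemize}
\item[(a)] The distribution of $\eta_1$ is symmetric.
\item[(b)] Near zero it has a density $f_\eta(x)=f_\eta(0)+O(x^2)$, with $f_\eta(0)>0$.
\end{itemize}
If stationary solutions of (\ref{STGARCH}) with parameters $\theta$ and $\theta^\circ$ have the same marginal distribution, then
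$(\omega,\alpha_1,|\alpha_2|,\beta)=(\omega^\circ,\alpha_1^\circ,|\alpha_2^\circ|,\beta^\circ)$. If $\alpha_2^\circ\ne0$, then also $\gamma=\gamma^\circ$.
\end{theorem}

\begin{remark}
The conclusion cannot be improved, because $\{-X_t\}$ solves (\ref{STGARCH}) with $-\alpha_2$ in place of $\alpha_2$. Normal and standardized Student innovations are covered, and so is the ordinary GARCH($1,1$) model. No moment of $X_t$ is required.
\end{remark}

\subsection{Threshold and other Poisson autoregressive models}

Suppose that, given the past, $X_t$ is Poisson with mean
\begin{align}\label{Pois}
\lambda_t=\omega+h(X_{t-1})+\beta\lambda_{t-1}.
\end{align}
Here $\omega>0$, $0\le\beta<1$, and $h$ is an unknown nondecreasing function on $\{0,1,\ldots\}$ with $h(0)=0$.

\begin{theorem}\label{T2}
Suppose that $h^\circ\not\equiv0$. If stationary solutions of (\ref{Pois}) with parameters $(\omega,\beta,h)$ and $(\omega^\circ,\beta^\circ,h^\circ)$ give the same distribution to $X_t$, then $(\omega,\beta,h)=(\omega^\circ,\beta^\circ,h^\circ)$.
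\end{theorem}

\begin{remark}
The integer-valued threshold GARCH model has $h(k)=\alpha_1k+(\alpha_2-\alpha_1)(k-l)^+$, with $\alpha_1,\alpha_2\ge0$ and an integer $l\ge1$. When $\alpha_1^\circ\ne\alpha_2^\circ$, the function $h^\circ$ determines $(\alpha_1^\circ,\alpha_2^\circ,l^\circ)$. Hence all five parameters, including the threshold, satisfy (\ref{ID}). This strengthens Theorem~3 of \cite{NL2016}.
\end{remark}

\subsection{Multiple regime STAR models of order one}

Put $G_i(x)=1/(1+e^{-\gamma_i(x-c_i)})$ with $\gamma_i>0$. Let $\mathcal M$ be the class of functions
\begin{align*}
m(x)=\ell_0(x)+\sum_{i=1}^M\ell_i(x)G_i(x),\qquad \ell_i(x)=\phi_{i0}+\phi_{i1}x,
\end{align*}
where $M\ge0$ is arbitrary, the pairs $(\gamma_i,c_i)$ are distinct, and $\ell_i\not\equiv0$ for $i\ge1$. This representation is unique up to the order of the terms \citep[Lemma~A.1]{NL2016}. We call $m$ nonlinear if $M\ge1$.

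The outer regimes of $m$ are its asymptotes $L_-=\ell_0$ and $L_+=\ell_0+\cdots+\ell_M$. On their slopes $a_-$ and $a_+$ we impose the condition that \cite{PW1984} found for threshold models:
\begin{align}\label{S}
a_-<1,\qquad a_+<1,\qquad a_-a_+<1.
\end{align}
Model (\ref{AR}) is then Harris ergodic, since it has a positive continuous transition density and satisfies the drift inequality (\ref{drift}) below.

\begin{theorem}\label{T3}
Let $m,m^\circ\in\mathcal M$ satisfy (\ref{S}), and let $\sigma,\sigma^\circ>0$. Assume that
\begin{itemize}
\item[(a)] $m^\circ$ is nonlinear.
\item[(b)] The outer regimes of $m^\circ$ are not both equal to the same constant.
\end{itemize}
Then the models (\ref{AR}) given by $(m,\sigma)$ and $(m^\circ,\sigma^\circ)$ have the same marginal distribution if and only if $\sigma=\sigma^\circ$ and one of the following holds:
\begin{itemize}
\item[(i)] $m=m^\circ$.
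\item[(ii)] For some $\mu$, $m^\circ(2\mu-x)\equiv2\mu-m^\circ(x)$ and $m=2\mu-m^\circ$.
\end{itemize}
\end{theorem}

\begin{remark}
If $a_-^\circ\ne a_+^\circ$, then (a) and (b) hold and (ii) is impossible. The marginal distribution then identifies the model against competitors with any number of regimes. For a two-regime model, (a) and (b) always hold, and the second solution exists exactly when $\phi_{11}^\circ=0$ and $m^\circ(c_1^\circ)=c_1^\circ$. Condition (a) is necessary by Section~\ref{Sec2}. We do not know whether (b) can be dropped.
\end{remark}

\subsection{Multiple regime STAR models of general order}

Fix $p\ge1$, $M\ge1$ and $d\in\{1,\ldots,p\}$. With $G_0\equiv1$, consider
\begin{align}\label{STARp}
X_t=\sum_{i=0}^M\Big(\phi_{i0}+\sum_{j=1}^p\phi_{ij}X_{t-j}\Big)G_i(X_{t-d})+\sigma\eps_t,\qquad \eps_t\ \text{iid}\ N(0,1).
\end{align}
The parameter $\theta=((\phi_{ij}),(\gamma_i),(c_i),\sigma)$ has dimension $D=(M+1)(p+1)+2M+1$. Let $\Theta$ be the connected open set defined by $\sigma>0$, $\gamma_i>0$, $c_1<\cdots<c_M$ and
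\begin{align*}
\sum_{j=1}^p\sup_{x\in\R}\Big|\sum_{i=0}^M\phi_{ij}G_i(x)\Big|<1,
\end{align*}
which is the first stationarity condition in Section~3.4 of \cite{NL2016}. Let $\kappa_k(\theta)$ be the $k$th cumulant of $X_t$.

\begin{theorem}\label{T4}
For all $p$, $M$ and $d$, the following hold.
\begin{itemize}
\item[(i)] There are $k_1<\cdots<k_D$ such that $\kappa=(\kappa_{k_1},\ldots,\kappa_{k_D})$ is real analytic on $\Theta$ and has a nonsingular Jacobian outside a closed Lebesgue null subset of $\Theta$. For $\theta^\circ$ outside this set, (\ref{ID}) holds in a neighborhood of $\theta^\circ$.
\item[(ii)] For almost every $\theta^\circ$, each compact subset of $\Theta$ contains only finitely many $\theta$ with $\Pi_\theta=\Pi_{\theta^\circ}$.
\end{itemize}
\end{theorem}

\begin{remark}
Only the distribution of the scalar $X_t$ is used, however large $p$ is. The chain is geometrically ergodic with all moments finite. Hence, by the delta method, the local inverse of $\kappa$ applied to the sample cumulants is $\sqrt n$-consistent and asymptotically normal. This estimator is unchanged if the sample is shuffled. We do not claim global uniqueness for $p\ge2$, and higher order STGARCH models also remain open.
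\end{remark}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

We drop the circles from the true model and mark the competing model with tildes. The letters $c$ and $C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

\medskip
\textbf{Proof of Theorem~\ref{T1}.}
Write $V=\sigma_t^2$, $X=X_t$ and $\eta=\eta_t$. For real $u$ we have $E|X|^{\mi u}=EV^{\mi u/2}\,E|\eta|^{\mi u}$. The function $E|\eta|^z$ is analytic for $-1<\operatorname{Re}z<2$, so its zeros are isolated. Hence $V$ has the same distribution in both models.

Replacing $X_t$ by $-X_t$ where necessary, we may assume $\alpha_2,\tilde\alpha_2\ge0$. Both models satisfy (\ref{edge}), where
\[
h(x)=x^2\{\alpha_1-\tfrac12\alpha_2\tanh(\gamma x/2)\}\asymp x^2\quad\text{on }\R.
\]
Put $W=V-v_*$ and $H(s)=P(W\le s)$, which is positive for $s>0$. Suppose that $\beta<\beta_1<\tilde\beta$. For small $s$, the two versions of (\ref{edge}) and the independence of $\eta$ and $V$ give
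\begin{align*}
H(s)&\ge P\{W\le s/\beta_1,\ h(X)\le(1-\beta/\beta_1)s\}\ge c\sqrt s\,H(s/\beta_1),\\
H(s)&\le P\{W\le s/\tilde\beta,\ |\eta|\le C\sqrt s\}\le C\sqrt s\,H(s/\tilde\beta).
\end{align*}
Together they yield $H(\beta_1s/\tilde\beta)\ge cH(s)$, so that $H(s)\ge s^n$ for some $n$ and all small $s$. The second inequality alone yields $H(\tilde\beta s)/H(s)\to0$, so that $H(s)=o(s^n)$ for every $n$. This is a contradiction. By symmetry $\beta=\tilde\beta$, and then $\omega=\tilde\omega$.

Now let $\Lambda(y,v)=P\{h(\sqrt v\eta)\le y\}-P\{\tilde h(\sqrt v\eta)\le y\}$, which vanishes for $y\le0$. By (\ref{edge}),
\begin{align}\label{Lam}
E\Lambda(y-\beta W,V)=0\quad\text{for all }y.
\end{align}
For small $s>0$, the set $\{h\le s^2\}$ is the interval $[\xi(-s),\xi(s)]$, where $\xi$ is the local inverse of $\operatorname{sign}(x)\sqrt{h(x)}$. With $k=\alpha_2\gamma/(4\alpha_1)$, we have $h(x)=\alpha_1x^2\{1-kx+k\gamma^2x^3/12+O(x^5)\}$. Lagrange inversion gives, with $t=s/\sqrt{\alpha_1}$,
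\[
\xi(s)=t+\frac k2t^2+\frac{5k^2}8t^3+\Big(k^3-\frac{k\gamma^2}{24}\Big)t^4+\Big(\frac{231k^4}{128}-\frac{7k^2\gamma^2}{48}\Big)t^5+O(t^6).
\]
Put $\Delta=\xi-\tilde\xi$. By (b), uniformly in $v\ge v_*$,
\[
\Lambda(s^2,v)=\frac{f_\eta(0)}{\sqrt v}\Big[\Delta(s)-\Delta(-s)+O(s^2)\{|\Delta(s)|+|\Delta(-s)|\}\Big].
\]
The bracket is asymptotic to a nonzero constant times
\begin{itemize}
\item $s$, if $\alpha_1\ne\tilde\alpha_1$;
\item $s^3$, if $\alpha_1=\tilde\alpha_1$ and $k\ne\tilde k$;
\item $s^5$, if $\alpha_1=\tilde\alpha_1$, $k=\tilde k>0$ and $\gamma\ne\tilde\gamma$.
\end{itemize}
In each case, $\Lambda(y,v)$ has one strict sign for all small $y>0$ and all $v\ge v_*$. Since $P(\beta W<y)>0$, this contradicts (\ref{Lam}). Thus none of the three cases occurs, and the theorem follows.
\hfill$\Box$

\medskip
\textbf{Proof of Theorem~\ref{T2}.}
Since $Es^{X_t}=Ee^{-(1-s)\lambda_t}$, the distribution of $\lambda_t$, and hence that of $(X_t,\lambda_t)$, is the same in both models. Let $\nu$ be the distribution of $W=\lambda_t-v_*$. By (\ref{edge}), $W=0$ a.s.\ if and only if $h\equiv0$. Hence $\tilde h\not\equiv0$.

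If $\beta=0$, then $0$ is an isolated point of the support of $\nu$. If $\beta>0$, it is not, because the support is closed under multiplication by $\beta$. So $\beta$ and $\tilde\beta$ are both zero or both positive. In the latter case, put $l=\max\{k:h(k)=0\}$ and
\[
q(w)=e^{-v_*-w}\sum_{k=0}^l\frac{(v_*+w)^k}{k!}.
\]
For Borel sets $A$ in a small interval $[0,\epsilon)$, (\ref{edge}) gives $\nu(\beta A)=\int_Aq\,\md\nu$, and likewise $\nu(\tilde\beta A)=\int_A\tilde q\,\md\nu$. Computing $\nu(\beta\tilde\beta A)$ in the two possible orders, we obtain
\[
q(w)\tilde q(\beta w)=\tilde q(w)q(\tilde\beta w)
\]
on the support of $\nu$ in $[0,\epsilon)$. This set accumulates at $0$, so the identity holds for all $w$. Its two sides are nonzero polynomials multiplied by $e^{-(1+\beta)w}$ and $e^{-(1+\tilde\beta)w}$, respectively. Therefore $\beta=\tilde\beta$ in all cases, and $\omega=\tilde\omega$.

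If $h\ne\tilde h$, let $k$ be the first integer at which they differ, say with $h(k)<s<\tilde h(k)$. By monotonicity,
\begin{multline*}
P\{\beta W+h(X_t)\le s\}-P\{\beta W+\tilde h(X_t)\le s\}\\
\ge P\{X_t=k,\ \beta W\le s-h(k)\}>0,
\end{multline*}
contrary to (\ref{edge}).
\hfill$\Box$

\medskip
\textbf{Proof of Theorem~\ref{T3}.}
The proof uses Lemmas~\ref{Lpoles}--\ref{Ltail} below. Note that $\mathcal M$ is a vector space and is invariant under affine changes of the variable. Suppose that the marginal distributions agree. Let $X$ have this distribution, with distribution function $\Pi$ and density $f$, and put $Y=m(X)$.

By (\ref{S}), there are $w_\pm>0$ with $-a_+w_-<w_+$ and $-a_-w_+<w_-$. The function $N(x)=w_+x^++w_-x^-$ then satisfies
\begin{align}\label{drift}
N(X_t)\le rN(X_{t-1})+C(1+|\eps_t|)
\end{align}
for some $r\in(0,1)$. Iteration gives $N(X_0)\le C\sum_{j\ge0}r^j(1+|\eps_{-j}|)$. Moreover, $f(z)=E\sigma^{-1}\varphi((z-Y)/\sigma)$. It follows that $f$ and $\Pi$ are entire, that $f>0$ on $\R$ with $f(\pm\infty)=0$, and that
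\begin{align}\label{basic}
Ee^{cX^2}<\infty,\qquad |f(x+\mi y)|\le e^{y^2/(2\sigma^2)}f(x).
\end{align}

\emph{Step 1: the error variance.}
We claim that, whenever $m$ is nonlinear,
\begin{align}\label{claim}
Y\text{ does not have an entire density.}
\end{align}
Suppose otherwise. Then $m$ has no real critical point, because $P(|Y-y|<s)\ge c\sqrt s$ for small $s$ at a critical value $y$. So $m$ is monotone, and the entire distribution function $\Pi_Y$ of $Y$ satisfies $\Pi_Y\circ m=\Pi$ or $\Pi_Y\circ m=1-\Pi$. This identity extends to $\C$ minus the poles of $m$. By Lemma~\ref{Lpoles} there is a pole, and $m$ maps a neighborhood of it onto a neighborhood of $\infty$. Hence $\Pi_Y$ is bounded on $\C$, which contradicts Liouville's theorem.

If $\tilde m$ were affine, $X$ would be normal. Dividing characteristic functions shows that $Y$ would be normal too, contrary to (\ref{claim}). So $\tilde m$ is nonlinear. If $\sigma<\tilde\sigma$, then $Y$ is distributed as $\tilde m(X)$ plus an independent $N(0,\tilde\sigma^2-\sigma^2)$ variable, again contrary to (\ref{claim}). By symmetry, $\sigma=\tilde\sigma$. After rescaling,
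\begin{align}\label{push}
\sigma=\tilde\sigma=1,\qquad m(X)\eqd\tilde m(X).
\end{align}

\emph{Step 2: matching the ends.}
By Lemma~\ref{Lpoles}, $m$ is strictly monotone near each of the two ends $\pm\infty$. The \emph{type} of an end is the limit of $m$ there, together with the side of approach if the limit is finite. For $y$ close to the type of an end $e$, let $x_e(y)$ be the solution of $m(x)=y$ near $e$, and let $t_e(y)>0$ be the probability that $X$ lies beyond $x_e(y)$. We claim that, for every type and all $y$ close to it,
\begin{align}\label{ends}
\sum_et_e(y)=\sum_e\tilde t_e(y),
\end{align}
where the sums run over the ends of that type for $m$ and for $\tilde m$.

For the type $+\infty$, both sides equal $P(Y>y)$, and $-\infty$ is similar. Consider a finite limit $b$, approached from above, say. Then $P(b<m(X)<b+s)$ is the sum of $\sum_et_e(b+s)$ and the contributions from neighborhoods of the finitely many real roots of $m=b$. Since $m$ and $\Pi$ are analytic, these contributions form a convergent series in a fractional power of $s$. On the other hand, $|x_e(b+s)|\asymp\log(1/s)$ by Lemma~\ref{Lpoles}, so $t_e(b+s)=O(s^n)$ for every $n$ by (\ref{basic}). The same holds for $\tilde m$. By (\ref{push}), the difference of the two series is $O(s^n)$ for every $n$. It therefore vanishes, which proves (\ref{ends}).

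In particular, $m$ and $\tilde m$ have the same set of types. Suppose that this set has two elements. Then each side of (\ref{ends}) has one term. If the right end of $m$ is matched with the right end of $\tilde m$, we get $m=\tilde m$ on a half-line, and hence everywhere. If it is matched with the left end, we get $\tilde m\circ R=m$ on a half-line, with $R$ as in (\ref{R}). Lemma~\ref{Lrefl} then shows that, for some $\mu$,
\begin{align}\label{alt}
X\eqd2\mu-X,\qquad \tilde m(x)\equiv m(2\mu-x).
\end{align}

\emph{Step 3: both ends have the same type.}
We show that $m=\tilde m$ in this case. By (b) the type is infinite, and after replacing $X_t$ by $-X_t$ we may take it to be $+\infty$. Write $a=a_+\in(0,1)$ and $b=-a_->0$. Let $y_0=\min m=\min\tilde m$.

As $s\downarrow0$, we have $P(Y\le y_0+s)\asymp s^\tau$, where $1/\tau\ge2$ is the largest order of a real zero of $m-y_0$. With $S=Y-y_0$, it follows that, as $x\to\infty$,
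\begin{align}\label{left}
f(-x)=\varphi(x+y_0)\,Ee^{-(x+y_0)S-S^2/2}\asymp x^{-\tau}\varphi(x+y_0).
\end{align}
We say that a function has \emph{power} $\nu$ if it is $\asymp x^\nu e^{-q(x)}$ as $x\to\infty$, for a quadratic $q$ with positive leading coefficient. The power is unique, and so is $q$ up to an additive constant. The left tail of $f$ has power $-\tau$. By Lemma~\ref{Ltail}, the right tail has power $0$ or $-\tau$.

Assume that $m\ne\tilde m$. Equation (\ref{ends}) can be written as
\begin{align}\label{J}
J(y):=\int_{x_+(y)}^{\tilde x_+(y)}f(x)\,\md x=\int_{x_-(y)}^{\tilde x_-(y)}f(x)\,\md x,
\end{align}
where $x_\pm(y)=L_\pm^{-1}(y)+O(e^{-cy})$, and similarly for $\tilde x_\pm$. Consider the integral at an end $e$ where $f$ has power $\nu$.
\begin{itemize}
\item If $L_e\ne\tilde L_e$, the distance between the limits of integration is bounded below. Hence $|J|$ has power $\nu-1$.
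\item If $L_e=\tilde L_e$, Lemma~\ref{Lpoles} applied to $m-\tilde m$ gives $|\tilde x_e(y)-x_e(y)|\asymp y^ke^{-\lambda y}$, with $k\in\{0,1\}$ and $\lambda>0$. Hence $|J(y)|\asymp y^ke^{-\lambda y}f(L_e^{-1}(y))$ has power $\nu+k$.
\end{itemize}

The left end shows that the power of $|J|$ is not an integer. So the right tail of $f$ has power $-\tau$. Lemma~\ref{Ltail}, applied to both models, now gives $b=\tilde b$ and $L_-(y_0)=\tilde L_-(y_0)$, that is, $L_-=\tilde L_-$. Thus the power of $|J|$ is at least $-\tau$, which forces $L_+=\tilde L_+$. Comparing the quadratic terms in the two expressions for $|J|$, we find $a^2(1+b^2)=b^2$. In particular,
\[
\rho:=a^2/b^2<1.
\]

It remains to exclude this situation. Fix a sector $|\arg z|\le\vartheta_0<\pi/2$. By Lemma~\ref{Lpoles} and Rouch\'e's theorem, the four inverse functions extend analytically to large $y$ in any such sector, where they equal $L_\pm^{-1}(y)+o(1)$. So (\ref{J}) persists there. Put $y=m(z)$ and $\tilde x_+(y)=z+\delta(z)$. Then $\delta(z)\sim\{m(z)-\tilde m(z)\}/a$, and hence
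\[
e^{-C|z|}\le|\delta(z)|\le e^{-c|z|}.
\]
The second integral in (\ref{J}) is taken within a bounded distance of $-az/b$. By (\ref{basic}), it is at most $\exp(\rho|z|^2/2+C|z|)$ in modulus. The first integral differs from $\delta(z)f(z)$ by at most $|\delta(z)|^2$ times the maximum of $|f'|$ on its path. Dividing by $\delta(z)$ and using Cauchy's estimate for $f'$, we obtain, for large $z$ in the sector,
\[
|f(z)|\le e^{\rho|z|^2/2+C|z|}+e^{-c|z|}\max_{|w-z|\le|z|^{-1/2}}|f(w)|.
\]
Starting from $z$ in a smaller sector, iterate this inequality $\lceil|z|^{5/4}\rceil$ times. All points visited lie within $O(|z|^{3/4})$ of $z$. By (\ref{basic}), the final remainder is at most $\exp(-c|z|^{9/4}+|z|^2)$. Since $\vartheta_0$ was arbitrary,
\[
I(\vartheta):=\limsup_{r\to\infty}r^{-2}\log|f(re^{\mi\vartheta})|\le\rho/2,\qquad|\vartheta|<\pi/2.
\]
The indicator $I$ of a nonzero entire function bounded by $Ce^{C|z|^2}$ is continuous \citep[Lecture~8]{Levin1996}. Hence $I(\pm\pi/2)\le\rho/2<1/2$, and
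\[
Ee^{\mi tY-Y^2/2}=\sqrt{2\pi}\,e^{-t^2/2}f(\mi t)=O(e^{-ct^2}),\qquad t\in\R.
\]
By Fourier inversion, $Y$ has an entire density. This contradicts (\ref{claim}), so $m=\tilde m$.

\emph{Step 4: conclusion.}
We have shown that every competitor satisfies $\tilde m=m$ or (\ref{alt}). Suppose that (\ref{alt}) holds. Then $2\mu-X_t$ is another competitor, with autoregression function $2\mu-m(2\mu-x)$. Since the center of symmetry is unique, this function equals $m(x)$ or $m(2\mu-x)$. The latter would make $m$ constant. The former, together with (\ref{alt}), gives (ii).

Conversely, suppose that $m(2\mu-x)\equiv2\mu-m(x)$. Uniqueness of the stationary distribution gives $X\eqd2\mu-X$. Hence $2\mu-m(X)\eqd m(X)$, and $\Pi$ is also stationary for $2\mu-m$.
\hfill$\Box$

\medskip
\textbf{Proof of Theorem~\ref{T4}.}
We show that the cumulants are analytic and then find a point near the linear models at which they have full rank.

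\emph{Step 1: analyticity.}
Fix $\theta_0\in\Theta$, and let $P_\theta$ be the transition operator of $(X_t,\ldots,X_{t-p+1})$. For real $\theta$ near $\theta_0$, the autoregression function satisfies $|m(x;\theta)|\le C+r^p\max_j|x_j|$ with a fixed $r\in(0,1)$. Put $\|x\|=\max_jr^{j-1}|x_j|$. One step from $x$ leads to a state $x'$ with $\|x'\|\le r\|x\|+C(1+|\eps|)$, so that
\[
\|x'\|^2\le r\|x\|^2+C_1(1+\eps^2).
\]
Let $V(x)=\exp(\delta\|x\|^2)$, where $0<\delta<1/(4C_1)$. Then $P_\theta V\le CV^r$, and the $p$-step transition density is positive and continuous. Hence the stationary law $\pi_\theta$ satisfies $\pi_\theta(V)<\infty$, and $P_\theta^n-1\otimes\pi_\theta\to0$ geometrically in the operator norm of $B_V=\{g:\sup|g|/V<\infty\}$ \citep[Theorem~16.0.1]{MT1993}.

For complex $\theta$ near $\theta_0$, the logistic functions remain uniformly bounded on $\R$. Cauchy's estimate therefore gives $|m(x;\theta)-m(x;\theta_0)|\le C|\theta-\theta_0|(1+\|x\|)$. Writing $y=m(x;\theta_0)+\sigma_0\eps$, we find that, on a small complex neighborhood of $\theta_0$,
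\[
\big|\sigma^{-1}\varphi\big((y-m(x;\theta))/\sigma\big)\big|\le Ce^{-\eps^2/4}V(x)^{1-r}.
\]
So the operators $P_\theta$ are uniformly bounded on $B_V$, and each $P_\theta g(x)$ is holomorphic in $\theta$. By Cauchy's estimates, $P_\theta$ is holomorphic in operator norm. The operator $Q=\sum_{n\ge0}(P_{\theta_0}^n-1\otimes\pi_{\theta_0})$ satisfies $(I-P_{\theta_0})Q=I-1\otimes\pi_{\theta_0}$. This gives the standard perturbation formula
\[
\pi_\theta=\pi_{\theta_0}\{I-(P_\theta-P_{\theta_0})Q\}^{-1}
\]
for real $\theta$ near $\theta_0$. Thus all moments and cumulants are real analytic on $\Theta$.

\emph{Step 2: expansion around a linear model.}
Let $\{Z_t\}$ be the Gaussian AR($p$) process driven by $\{\eps_t\}$, with mean $0$, variance $1$, coefficients $\phi=(\phi_1,\ldots,\phi_p)$, moving average weights $\psi_n$ and autocorrelations $\varrho_n$. We restrict $\phi$ to the open set where
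\[
\phi_j>0\ \ (1\le j\le p),\qquad \sum_j\phi_j<1,\qquad \varrho_0>\varrho_1>\cdots>\varrho_p.
\]
It contains all points with positive coordinates near $(1/2,0,\ldots,0)$. On this set $\psi_n>0$ and $\varrho_n>0$, and the Yule--Walker equations give $\phi_1\varrho_n\le\varrho_{n+1}<\varrho_n$ for all $n\ge0$.

Define $Z_t^\epsilon$ by adding $\epsilon g(Z^\epsilon_{t-1},\ldots,Z^\epsilon_{t-p})$ to the recursion for $Z_t$, where
\[
g(z)=\sum_{i=1}^M\Big(b_{i0}+\sum_{j=1}^pb_{ij}z_j\Big)G_i(z_d),\qquad b_{i0}\ne0,\quad c_1<\cdots<c_M.
\]
For $v>0$ and small $\epsilon$, the process $X_t=\mu+\sqrt vZ_t^\epsilon$ follows (\ref{STARp}) with a parameter $\theta(\zeta,\epsilon)\in\Theta$. Here $\zeta=(\mu,v,\phi,(b_{ij}),(\gamma_i),(c_i))$ ranges over an open subset of $\R^D$, and $\theta(\zeta,\epsilon)$ is analytic. At $\epsilon=0$ the cumulants of order three and higher vanish. Hence every coordinate of
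\[
K(\zeta,\epsilon)=(\kappa_1,\kappa_2,\kappa_3/\epsilon,\kappa_4/\epsilon,\ldots)
\]
extends analytically to $\epsilon=0$.

We have $Z_0^\epsilon=Z_0+\epsilon\sum_{n\ge0}\psi_ng(Z^\epsilon_{-n-1},\ldots,Z^\epsilon_{-n-p})$. Both $g$ and its gradient grow at most linearly, and the moments of $Z_0^\epsilon$ are bounded for small $\epsilon$. Therefore, in every $L^q$ with $q<\infty$,
\[
Z_0^\epsilon=Z_0+\epsilon U+O(\epsilon^2),\qquad U=\sum_{n\ge0}\psi_ng(Z_{-n-1},\ldots,Z_{-n-p}).
\]
The $\epsilon$-derivative at zero of the formal cumulant series of $Z_0^\epsilon$ is $sE(Ue^{sZ_0-s^2/2})$. With $H_k$ denoting the Hermite polynomials, this gives
\[
K(\zeta,0)=\Big(\mu,\ v,\ \big(kv^{k/2}E\{UH_{k-1}(Z_0)\}\big)_{k\ge3}\Big).
\]
Thus $K(\zeta,0)$ determines $\mu$ and $v$, and it determines $E(U\mid Z_0=\cdot)$ up to an affine function.

\emph{Step 3: $K(\cdot,0)$ is injective.}
For $0<\varrho\le1$, let $T_\varrho$ be the Mehler operator on $L^2(\varphi)$, given by $T_\varrho w(x)=Ew(\varrho x+\sqrt{1-\varrho^2}\,\eps_0)$. Since $T_\varrho H_k=\varrho^kH_k$, it is an injective contraction, and $T_\varrho T_{\varrho'}=T_{\varrho\varrho'}$. For $\varrho<1$ it has a Gaussian kernel, so $T_\varrho w$ is entire.

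For a polynomial $w$, Gaussian integration by parts gives
\begin{multline*}
E\{Z_{-n-j}G_i(Z_{-n-d})w(Z_0)\}\\
=\varrho_{j-d}E\{G_i'(Z_{-n-d})w(Z_0)\}+\varrho_{n+j}E\{G_i(Z_{-n-d})w'(Z_0)\}.
\end{multline*}
We eliminate the last expectation by means of the case $j=d$. With $r_{jn}=\varrho_{n+j}/\varrho_{n+d}$, the result is
\begin{align}\label{series}
E(U\mid Z_0=\cdot)=\sum_{n\ge0}T_{\varrho_{n+d}}f_n,
\end{align}
where
\[
f_n(x)=\psi_n\sum_{i=1}^M\Big\{\Big(b_{i0}+x\sum_{j=1}^pb_{ij}r_{jn}\Big)G_i(x)+\sum_{j=1}^pb_{ij}(\varrho_{j-d}-r_{jn})G_i'(x)\Big\}.
\]
The $r_{jn}$ are bounded, so $\sum_n\|f_n\|_{L^2(\varphi)}<\infty$. By Lemma~\ref{Lpoles}, every $f_n$ has a pole.

Suppose that $K(\zeta,0)=K(\tilde\zeta,0)$, so that the two series (\ref{series}) differ by an affine function. We show by induction that $\varrho_{n+d}=\tilde\varrho_{n+d}$ and $f_n=\tilde f_n$. Remove the terms with indices below $n$, which agree. If $\varrho_{n+d}>\tilde\varrho_{n+d}$, cancelling $T_{\varrho_{n+d}}$ expresses $f_n$ as an affine function plus $T_\varrho w$, for some $\varrho<1$ and $w\in L^2(\varphi)$. Then $f_n$ would be entire, which is false. By symmetry, $\varrho_{n+d}=\tilde\varrho_{n+d}$. The same cancellation now shows that $f_n-\tilde f_n$ is entire, so it vanishes by Lemma~\ref{Lpoles}.

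Next, if $u_n=\sum_{j=1}^pe_j\varrho_{n+j}$ vanishes for all large $n$, then $e_1=\cdots=e_p=0$. Indeed, $u_n=\sum_j\phi_ju_{n-j}$ for $n\ge0$, and $\phi_p\ne0$. Running this recursion backwards gives $u_{-1}=\cdots=u_{-p}=0$, and the matrix $(\varrho_{j-k})$ is nonsingular. Applied to $e_j=\phi_{p+1-j}-\tilde\phi_{p+1-j}$, this fact gives $\phi=\tilde\phi$.

By Lemma~\ref{Lpoles}, the equalities $f_n=\tilde f_n$ now show that $\gamma_i$, $c_i$, $b_{i0}$ and $\sum_jb_{ij}\varrho_{n+j}$ agree in the two models for all $i$ and $n$. The same fact then gives $b_{ij}=\tilde b_{ij}$. Thus $\zeta=\tilde\zeta$.

\emph{Step 4: conclusion.}
Choose $\zeta$ at which the gradients of the coordinates of $K(\cdot,0)$ span a space of maximal dimension, and choose coordinates whose gradients form a basis of it. Near $\zeta$, every other coordinate is constant on the connected level manifolds of the chosen ones. By injectivity, the dimension must be $D$.

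The Jacobian of these $D$ coordinates remains nonsingular for small $\epsilon\ne0$. By the chain rule, the corresponding vector of cumulants $\kappa$ has a nonsingular Jacobian at $\theta(\zeta,\epsilon)$. Its determinant is analytic on the connected set $\Theta$, so its zero set $\mathcal N$ is closed and null. This proves (i).

By Sard's theorem, $\kappa(\mathcal N)$ is null. Since $\kappa$ is a local diffeomorphism off $\mathcal N$, the set $\kappa^{-1}(\kappa(\mathcal N))$ is null too. For $\theta^\circ$ outside it, the fiber $\kappa^{-1}(\kappa(\theta^\circ))$ is closed and discrete. This proves (ii).
\hfill$\Box$

\begin{lemma}\label{Lpoles}
Let $w=\ell_0+\sum_{i=1}^M(\ell_iG_i+e_iG_i')$, where the $\ell_i$ are real affine functions, the $e_i$ are real, and the pairs $(\gamma_i,c_i)$ are distinct. Suppose that $(\ell_i,e_i)\ne(0,0)$ for some $i\ge1$. Then $w$ has infinitely many poles, all in a vertical strip.

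If moreover all $e_i=0$, there are $\lambda>0$, $k\in\{0,1\}$ and $C_0\ne0$ such that
\[
w(z)-L_+(z)\sim C_0z^ke^{-\lambda z},\qquad w'(z)-a_+\sim-\lambda C_0z^ke^{-\lambda z}
\]
as $z\to\infty$ in any sector $|\arg z|\le\vartheta_0<\pi/2$. The analogous statement holds at $-\infty$.
\end{lemma}

\textbf{Proof.}
Discard the vanishing terms, and take $i$ with the largest $\gamma_i$. The poles of $G_i$ are simple and lie at $c_i+\mi\pi n/\gamma_i$, $n$ odd. Such a point is a pole of another $G_j$ only if $c_j=c_i$ and $n\gamma_j/\gamma_i$ is an integer. In that case $\gamma_j<\gamma_i$, so this happens for at most one prime $n$. For the remaining odd primes, $w$ has a double pole if $e_i\ne0$. Otherwise it has a simple pole, because $\ell_i$ has no nonreal zero.

For the second part, insert $G_i(z)=\sum_{n\ge0}(-1)^ne^{-n\gamma_i(z-c_i)}$. This expands $w-L_+$ in exponentials $e^{-\lambda z}$ with affine coefficients, where $\lambda$ runs through a discrete set. By the first part, some coefficient is nonzero. The first nonzero term dominates in the sector, and the expansion may be differentiated termwise. The statement at $-\infty$ follows by considering $w(-z)$.
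\hfill$\Box$

\begin{lemma}\label{Lrefl}
Let $\Pi$ be as in the proof of Theorem~\ref{T3}, and let $R$ be given by (\ref{R}). If $m,\tilde m\in\mathcal M$ are nonlinear and $\tilde m\circ R=m$ on an interval, then $R(x)=2\mu-x$ for some $\mu$.
\end{lemma}

\textbf{Proof.}
We use four classical facts about nonconstant entire functions $u$ and $A$. See \citet[Chapter~2]{Hayman1964} for the first two and \citet[Chapters~3 and~6]{Boas1954} for the others.
\begin{itemize}
\item[(F1)] (Nevanlinna) If $u$ takes each of the values $0$ and $1$ only $O(r)$ times in $|z|\le r$, then $u$ is of exponential type.
\item[(F2)] (P\'olya) If $A\circ u$ has finite order and $u$ is not a polynomial, then $A$ has order zero.
\item[(F3)] (Wiman) If $A$ has order below $1/2$, then $\limsup_{r\to\infty}\min_{|z|=r}|A(z)|=\infty$.
\item[(F4)] If $u$ is of exponential type and bounded on $\R$, then $\log|u(x)|/(1+x^2)$ is integrable over $\R$.
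\end{itemize}

Consider the holomorphic maps $(\Pi,m)$ and $(1-\Pi,\tilde m)$ from $\C$ to $\C\times\widehat\C$. Near a point $x_0$ of the interval, the first is the second composed with $R$. Every germ of either map factors through an injective germ, which is unique up to reparametrization. The classes of injective germs are the points of a Riemann surface, whose components are the analytic configurations of \citet[\S\S2--3]{Weyl1955}. Both maps thus factor holomorphically through this surface. Their images in it overlap, so their union $\mathcal S$ is a connected Riemann surface.

The first coordinate is a nonconstant holomorphic function on $\mathcal S$, so $\mathcal S$ is not compact. By Liouville's theorem, its universal cover is not the disc. The cover is therefore $\C$. Lifting the two maps, we obtain entire functions $u,\tilde u,A$ and a meromorphic function $B$ with
\[
\Pi=A\circ u,\quad m=B\circ u,\qquad 1-\Pi=A\circ\tilde u,\quad\tilde m=B\circ\tilde u,
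\]
and $\tilde u\circ R=u$ near $x_0$.

The function $m$ is a quotient of entire functions of exponential type, so it takes each value $O(r)$ times in $|z|\le r$. The same is then true of $u$, which is of exponential type by (F1).

Suppose that $u$ is not a polynomial. By (\ref{basic}) and (F2), $A$ has order zero. By (F3), $|A|>1$ on some circle surrounding $u(0)$. The curve $u(\R)$ cannot meet this circle, so $u$ is bounded on $\R$. Its cluster set at $+\infty$ is a connected subset of the discrete set $A^{-1}(1)$, and hence a single point $w$. If $n$ is the order of the zero of $A-1$ at $w$, then
\[
|u(x)-w|^n\asymp1-\Pi(x)=O(e^{-cx^2}),\qquad x\to\infty.
\]
This contradicts (F4) for $u-w$.

So $u$ is a polynomial, say of degree $k$. For large $z$ there is $z^*=e^{2\pi\mi/k}z(1+o(1))$ with $u(z^*)=u(z)$. If $z$ is a pole of $m$, then so is $z^*$. By Lemma~\ref{Lpoles}, this forces $k\le2$. If $k=2$, then $\Pi(z)\equiv\Pi(z_0-z)$ for some $z_0\in\C$. Letting $z\to+\infty$ along $\R$ and using (\ref{basic}) gives $1=0$.

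Hence $u$ is affine, and the same argument applies to $\tilde u$. It follows that $R$ is affine near $x_0$, and so on $\R$ by analyticity. A decreasing affine involution has the stated form.
\hfill$\Box$

\begin{lemma}\label{Ltail}
In the setting of Step~3 of the proof of Theorem~\ref{T3}, let $g$ be the stationary density of the linear model $X_t=L_+(X_{t-1})+\eps_t$. Let $g_1$ be the $N(L_-(y_0),1+b^2)$ density. As $x\to\infty$, we have $f\asymp g$ if $g_1=O(g)$, and $f\asymp x^{-\tau}g_1$ otherwise.
\end{lemma}

\textbf{Proof.}
For $K\ge1$, put $\mathcal P_Kw(x)=\int_K^\infty\varphi(x-m(z))w(z)\,\md z$. Let $w$ be a normal density with variance $v$, and let $w^*(x)=\int_\R\varphi(x-L_+(z))w(z)\,\md z$. For fixed $K$ and $\nu\le0$, we claim that
\begin{align}\label{Laplace}
\mathcal P_K(z^\nu w)(x)=(sx)^\nu w^*(x)\{1+O(1/x)\},\qquad s=\frac{av}{1+a^2v}.
\end{align}
Indeed, $\varphi(x-L_+(z))w(z)/w^*(x)$ is a normal density in $z$, with mean $sx+O(1)$ and fixed variance. Replacing $L_+$ by $m$ multiplies it by $\exp\{O((x+z)e^{-cz})\}$. This factor is $1+O(e^{-cx})$ for $z\ge sx/2$. It is $e^{O(x)}$ on $[K,sx/2]$, where the normal density has mass $O(e^{-cx^2})$. This proves (\ref{Laplace}).

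The same computation at the left end, together with (\ref{left}), gives
\[
f(x)-\mathcal P_Kf(x)=\int_{-\infty}^K\varphi(x-m(z))f(z)\,\md z\asymp x^{-\tau}g_1(x)\quad\text{on }[K,\infty).
\]
Here the range $[-1,K]$ contributes only $e^{-x^2/2+O(x)}$. In particular, $f\ge cx^{-\tau}g_1$.

The chain leaves $[K,\infty)$ almost surely. Hence, regarding $\mathcal P_K$ as an operator on $L^1[K,\infty)$, we have $\mathcal P_K^nw\to0$ and $w=\sum_{n\ge0}\mathcal P_K^n(w-\mathcal P_Kw)$ for every integrable $w$. For continuous $w$, this yields two comparisons on $[K,\infty)$:
\begin{align*}
w-\mathcal P_Kw\le Cx^{-\tau}g_1&\quad\text{implies}\quad w\le Cf,\\
w-\mathcal P_Kw\ge cx^{-\tau}g_1&\quad\text{implies}\quad w\ge cf.
\end{align*}

For the density $g$ we have $g^*=g$ and $s=a<1$. By (\ref{Laplace}), the function $w=(1+x^{-\tau})g$ satisfies $w-\mathcal P_Kw<0$ for large $x$. The first comparison gives $f\ge cg$.

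For the upper bound, suppose first that $g_1=O(g)$, and take $w=(1-x^{-\tau})g$. Since $\tau<1$, (\ref{Laplace}) gives $w-\mathcal P_1w\sim(a^{-\tau}-1)x^{-\tau}g$. Otherwise, $g_1$ has a larger variance than $g$, or the same variance and a larger mean. Passing to $g_1^*$ strictly reduces the variance or the mean, respectively, so $g_1^*=o(g_1)$. In this case take $w=x^{-\tau}g_1$, for which $w-\mathcal P_1w\sim w$.

In both cases $w\ge0$ on $[1,\infty)$. For large $K$ we therefore have $w-\mathcal P_Kw\ge w-\mathcal P_1w\ge cx^{-\tau}g_1$ on $[K,\infty)$. The second comparison gives $f\le Cw$.
\hfill$\Box$

\begin{remark}
The first part of Lemma~\ref{Lpoles} is a variant of Lemma~A.1 of \cite{NL2016}. Its proof by poles is borrowed from the neural network literature; see \cite{ASM1993} and \cite{Fefferman1994}. The idea of extracting a common right factor from an analytic relation, used in Lemma~\ref{Lrefl}, appears for entire functions in \cite{ER1996}.
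\end{remark}

\end{document}
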